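\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bS}{\mathbb S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A universal rate of convergence]{A universal rate of convergence
of finite-difference approximations for uniformly elliptic Isaacs
equations with Lipschitz coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

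\begin{abstract}
Uniformly elliptic Isaacs equations with Lipschitz coefficients are
studied in the whole space, with a positive discount, and in bounded
domains, with $C^2$ boundary and boundary data. Monotone
finite-difference schemes on a fixed stencil are shown to converge with
every order less than $1/3$, whatever the dimension and the constant of
ellipticity.
\end{abstract}

\maketitle

\section{Introduction}

Isaacs equations are the dynamic programming equations of zero-sum
stochastic differential games. Unlike Bellman equations they are neither
convex nor concave, and even in the uniformly elliptic case their
solutions may have unbounded second derivatives (see \cite{NV}).
Monotone and consistent approximations nevertheless converge, by the
theorem of Barles and Souganidis \cite{BS}, and one would like to know
how fast.

For first-order equations the order is $1/2$, with or without convexity
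(see \cite{CL}). For second-order {\em Bellman\/} equations the first
answer was given by Krylov \cite{Kr97}, who obtained the order $1/3$ for
general monotone schemes and constant coefficients. Variable
coefficients were treated, with smaller exponents, in \cite{Kr00} and by
Barles and Jakobsen \cite{BJ}. In \cite{Kr05}, which is our starting
point, Krylov reached the order $1/2$ for schemes built of pure second
differences, and in \cite{Kr14} he raised it to $2/3$ in the uniformly
elliptic case. All these exponents are absolute numbers. Their proofs
average translates of a solution, and it is convexity that makes such an
average a supersolution.

Without convexity, explicit exponents were found in one space dimension
\cite{Ja04}, for obstacle problems for Bellman operators \cite{Ja06}, and
for nonlocal equations of order less than two \cite{BCJ}. The basic
result on general uniformly elliptic equations is due to Caffarelli and
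Souganidis \cite{CS}: the error is at most $Nh^{\gamma}$ for {\em
some\/} $\gamma>0$. It was extended to variable coefficients by Turanova
\cite{Tu} and Krylov \cite{Kr15}, and to a finite element method by
Salgado and Zhang \cite{SZ}; see also the survey \cite{NSZ}. In these
works $\gamma$ is not explicit. It comes from Lin's estimate \cite{Li},
or a relative of it, on the integrability of a small power of second
derivatives, and for supersolutions that power is known to tend to zero
with the constant of ellipticity (see \cite{ASS}). The introduction of
\cite{Kr15} points out this contrast with the convex theory and notes
that the rate may depend on the constant of ellipticity.

We prove that there is a rate which depends on nothing. For uniformly
elliptic Isaacs equations with Lipschitz coefficients, in the whole space
or in a smooth domain, the elliptic scheme of \cite{Kr05} satisfies
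$$
|v-v_h|\le Nh^{\gamma}\qquad\text{for every }\gamma<1/3 .
$$
The dimension and the constant of ellipticity affect only $N$. The same
holds for any monotone scheme of bounded width which is first-order
consistent on quadratic polynomials. Thus, in the uniformly elliptic case,
the exponent of \cite{Kr97} survives the loss of convexity up to an
arbitrarily small amount. We know of no earlier bound for general
nonconvex equations with an exponent independent of both the dimension and
the ellipticity.

The proof has three ingredients. First, we translate the solution, as in
\cite{Kr05}, but instead of averaging the translates we {\em choose\/}
one, anew on each scale. By the minimax theorem, if no good choice exists,
then there is a nondegenerate Markov chain $X_n$ such that both $X_n$ and
$Du(X_n)$ are martingales and which spends much time where $u$ is far from
quadratic polynomials. Here $u$ is a limit of rescaled solutions.

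Second, the martingale $(X_n,Du(X_n))$ lives on a $d$-dimensional graph
in $\bR^{2d}$. Where {\em all\/} directional derivatives of $u$ are far
from affine functions, this martingale spreads in all $2d$ directions.
An estimate of Aleksandrov type in $\bR^{2d}$ shows that this cannot last
long. The exponent it gives is the ratio of the codimension to the
dimension, so $d$ cancels.

Third, where {\em some\/} directional derivatives are almost affine, the
symmetry of $D^2u$ makes $u$ almost a function of fewer variables, up to a
quadratic polynomial. The same estimate then works in a smaller dimension
with the same exponent. An induction on the dimension combines these cases
into Theorem \ref{main}, which is the heart of the paper.

Several of our tools are borrowed. Testing with polynomials on balls of a
fixed radius comes from \cite{CS}. The use of the Monge--Amp\`ere equation
for estimating occupation times goes back to Aleksandrov and Krylov (see
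Chapter 2 of \cite{Kr77}, and \cite{KT90} for difference operators). The
last step in Lemma \ref{count} is akin to the doubling property of Green's
functions in \cite{FS}, and the induction is in the spirit of Federer's
dimension reduction \cite{Fe}.

We end the introduction with notation. By $B_\rho(x)$ we mean the open ball
in $\bR^d$, and $B_\rho=B_\rho(0)$. The set of symmetric $d\times d$
matrices, with the operator norm, is $\bS$, and $\bS_\nu$ consists of those
with eigenvalues in $[\nu,\nu^{-1}]$. Put
$$
\cM(M)=\max_{a\in\bS_\nu}\tr aM,\qquad t_\pm=\max(\pm t,0).
$$
The set of polynomials of degree at most two is $\cP$. For
$J=(M,p,t)\in\bS\times\bR^d\times\bR$ we write $|J|=|M|+|p|+|t|$, and we
set $Ju(x)=(D^2u(x),Du(x),u(x))$. The letter $N$ stands for finite
constants which may change from one occurrence to another.

\section{Main results}\label{results}

Fix $\nu\in(0,1]$, $K\in[1,\infty)$, and integers $d,d_1\ge1$. Let
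$\ell_k\in\bZ^d$, $k=\pm1,\dots,\pm d_1$, satisfy $\ell_{-k}=-\ell_k$ and
$|\ell_k|<K$. For $\alpha$ and $\beta$ ranging over two nonempty sets, let
$a_k^{\alpha\beta}$, $b_k^{\alpha\beta}$, $c^{\alpha\beta}$,
$f^{\alpha\beta}$ be real-valued functions on $\bR^d$, and set
$$
a^{\alpha\beta}=\sum_k a_k^{\alpha\beta}\ell_k\ell_k^*,\qquad
b^{\alpha\beta}=\sum_k b_k^{\alpha\beta}\ell_k .
$$

\begin{assumption}\label{as1}
We have $a_k^{\alpha\beta},b_k^{\alpha\beta},c^{\alpha\beta}\in[0,K]$,
$|f^{\alpha\beta}|\le K$, and $a^{\alpha\beta}\in\bS_\nu$. The functions
$a^{\alpha\beta},b^{\alpha\beta},c^{\alpha\beta},f^{\alpha\beta}$ are
Lipschitz continuous with constant $K$.
\end{assumption}

The Isaacs operator is $H[u](x)=H(Ju(x),x)$, where
\begin{equation}\label{isaacs}
H(M,p,t,x)=\inf_\beta\sup_\alpha\big[\tr a^{\alpha\beta}(x)M
+b^{\alpha\beta}(x)\cdot p-c^{\alpha\beta}(x)t+f^{\alpha\beta}(x)\big].
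\end{equation}
Following \cite{Kr05}, we approximate it by
$$
H_h[u]=\inf_\beta\sup_\alpha\Big[\sum_k\big(a_k^{\alpha\beta}
\Delta_{h,\ell_k}u+b_k^{\alpha\beta}\delta_{h,\ell_k}u\big)
-c^{\alpha\beta}u+f^{\alpha\beta}\Big],
$$
where
$$
\delta_{h,\ell}u(x)=\frac{u(x+h\ell)-u(x)}h,\qquad
\Delta_{h,\ell}=\frac{\delta_{h,\ell}+\delta_{h,-\ell}}h .
$$
Let $G$ be a bounded domain with $C^2$ boundary,
$\varrho(x)=\dist(x,\partial G)$, and $g\in C^2(\bR^d)$. Solutions of
differential equations are always continuous viscosity solutions. The
existence of $v$ and $v_h$ below is standard (see \cite{CIL}, \cite{KT92}).

\begin{theorem}\label{thm1}
Let Assumption \ref{as1} hold and let $\gamma\in(0,1/3)$.

(i) Suppose that $c^{\alpha\beta}\ge\lambda$ for a constant $\lambda>0$.
Let $v$ and $v_h$ be bounded solutions of $H[v]=0$ in $\bR^d$ and of
$H_h[v_h]=0$ in $h\bZ^d$. Then
\begin{equation}\label{rate}
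|v-v_h|\le Nh^\gamma
\end{equation}
in $h\bZ^d$ for $h\le h_0$, where $N$ and $h_0>0$ depend only on
$d,d_1,\nu,K,\lambda,\gamma$.

(ii) Let $v\in C(\bar G)$ satisfy $H[v]=0$ in $G$ and $v=g$ on
$\partial G$. Let $v_h$ be a function on $\bar G\cap h\bZ^d$ such that
$H_h[v_h]=0$ where $\varrho\ge Kh$ and $v_h=g$ where $\varrho<Kh$. Then
\eqref{rate} holds in $\bar G\cap h\bZ^d$ for $h\le h_0$, where $N$ and
$h_0>0$ depend only on $d,d_1,\nu,K,G,g,\gamma$.
\end{theorem}

Neither the minimax form of $H$ nor the particular scheme matters. The
next two theorems concern any function $H(J,x)$ with the following
properties.

\begin{assumption}\label{as2}
For all $J=(M,p,t)$, $J'=(M',p',t')$, and $x,y\in\bR^d$
\begin{gather*}
H(J,x)-H(J',x)\le\cM(M-M')+K|p-p'|+K(t-t')_-,\\
|H(J,x)-H(J,y)|\le K|x-y|(1+|J|),\qquad |H(0,x)|\le K .
\end{gather*}
\end{assumption}

Upper semicontinuous functions are allowed to take the value $-\infty$, so
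that a function on a mesh can be extended by $-\infty$. We say that
$P\in\cP$ {\em $h$-touches $w$ at $x$\/} if $P(x)=w(x)$ and $P\ge w$ in
$B_h(x)$. Given $h>0$ and $\mu\ge0$, an upper semicontinuous $w$ is called
an {\em $(h,\mu)$-subsolution\/} in an open set if
\begin{equation}\label{sub}
H[P](x)\ge-\mu\big(1+|D^2P|+|DP(x)|\big)
\end{equation}
whenever $B_h(x)$ lies in this set and $P$ $h$-touches $w$ at $x$.

\begin{theorem}\label{thm2}
Let Assumption \ref{as2} hold, let $\gamma\in(0,1/3)$, and suppose that
$H(M,p,t,x)+\lambda t$ is nonincreasing in $t$ for a constant $\lambda>0$.
Let $v$ be a bounded solution of $H[v]=0$ in $\bR^d$, and let $w$ be an
$(h,\mu)$-subsolution in $\bR^d$ which is bounded above. Then
\begin{equation}\label{onesided}
w\le v+N(h^\gamma+\mu)
\end{equation}
for $h,\mu\le h_0$, where $N$ and $h_0>0$ depend only on
$d,\nu,K,\lambda,\gamma$.
\end{theorem}

\begin{theorem}\label{thm3}
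Let Assumption \ref{as2} hold and let $\gamma\in(0,1/3)$. Let
$v\in C(\bar G)$ satisfy $H[v]=0$ in $G$ and $v=g$ on $\partial G$. Let $w$
be upper semicontinuous in $\bar G$, be an $(h,\mu)$-subsolution in $G$,
and satisfy $w\le g+Kh$ where $\varrho<h$. Then \eqref{onesided} holds in
$\bar G$ for $h,\mu\le h_0$, where $N$ and $h_0>0$ depend only on
$d,\nu,K,G,g,\gamma$.
\end{theorem}

These theorems are proved in Section \ref{proofs}. Section \ref{chains}
collects elementary facts about Markov chains, and Section \ref{estimate}
contains the main estimate. It is turned into a rule for choosing
translations in Section \ref{choice} and into a local error bound in
Section \ref{local}.

\begin{remark}\label{symm}
The function $-H(-J,x)$ satisfies the same assumptions as $H$. Hence
Theorems \ref{thm2} and \ref{thm3} also give bounds from below. They apply
to any monotone scheme on a locally finite mesh, with $h$ the radius of a
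ball containing the stencil and $\mu$ the consistency error on $\cP$ in the
sense of \eqref{sub}.
\end{remark}

\begin{remark}
The form of $a^{\alpha\beta}$ and $b^{\alpha\beta}$ is no restriction: one
finite set of vectors $\ell_k$, depending on $d$ and $\nu$, represents all
of $\bS_\nu$ (see \cite{KT92}). We require neither continuity nor strict
positivity of the individual weights $a_k^{\alpha\beta}$, and we use no
regularity of $v_h$.
\end{remark}

\section{Gradient fields and Markov chains}\label{chains}

In this section the constants depend only on $d$ and $\nu$. Let $\cS$ be the
set of continuous functions $\eta$ on $B_1$ such that $\cM(D^2u)\ge0$ in the
viscosity sense for both $u=\eta$ and $u=-\eta$. This set is invariant
under the addition of affine functions. By the Krylov--Safonov theorem (see
Section 4.3 of \cite{CC}) there is an $\alpha_0\in(0,1)$ such that
\begin{equation}\label{ks}
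|\eta(y)-\eta(x)|\le N\Big(\frac{|y-x|}\rho\Big)^{\alpha_0}
\sup_{B_\rho(x)}|\eta|
\end{equation}
for $\eta\in\cS$ and $y\in B_\rho(x)\subset B_1$. We call $\phi$ an {\em
admissible field\/} if $\phi=Du$ for some $u\in C^1(B_1)$ and
$\zeta\cdot\phi\in\cS$ for every $\zeta\in\bR^d$.

Fix an admissible field $\phi$ and an $s\in(0,1/4]$, and put
$\nu_1=\nu^2/(9d)$. An {\em $s$-chain\/} for $\phi$ is a Markov chain $X_n$,
absorbed outside $B_{1/4}$, whose transition law $\pi_x$ from any
$x\in B_{1/4}$ has finite support in $\bar B_s(x)$ and satisfies
\begin{equation}\label{kernel}
\begin{gathered}
\int y\,\pi_x(dy)=x,\qquad \int\phi(y)\,\pi_x(dy)=\phi(x),\\
\int(y-x)(y-x)^*\,\pi_x(dy)\ge\nu_1s^2I .
\end{gathered}
\end{equation}
Fix such a chain. It reaches only countably many points from a given one,
so no questions of measurability arise. We write $E_x$ for the expectation
when $X_0=x$, and define the occupation measure
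$$
m(U)=s^2E_0\sum_{n\ge0}1_U(X_n),\qquad U\subset B_{1/4}.
$$

\begin{lemma}\label{basic}
(i) Let $s\le\rho$ and $x\in B_\rho(y)\subset B_{1/4}$, and let $\tau$ be
the exit time from $B_\rho(y)$. Then
$\rho^2-|x-y|^2\le s^2E_x\tau\le N\rho^2$.

(ii) There are $n_0,L\ge2$ with the following property. If
$B_{3\rho}(y)\subset B_{1/4}$, $|x-y|\le2\rho$, and $Ls\le t\le\rho$, then
the chain started at $x$ visits $B_t(y)$ before leaving $B_{3\rho}(y)$ with
probability at least $N^{-1}(t/\rho)^{n_0}$.
\end{lemma}

Proof. Before time $\tau$ the conditional mean of the increment of
$|X_n-y|^2$ lies between $\nu_1s^2$ and $s^2$, and $|X_n-y|\le2\rho$ for
$n\le\tau$. This gives (i).

Take $n_0=2/\nu_1$ and $\psi(z)=|z-y|^{-n_0}$. For $z\in B_{1/4}$ with
$|z-y|\ge Ls$, Taylor's formula and \eqref{kernel} give
$$
\int\psi\,d\pi_z-\psi(z)\ge\tfrac12n_0s^2|z-y|^{-n_0-2}
\big[(n_0+2)\nu_1-1-N/L\big]\ge0
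$$
if $L$ is large. We may assume that $x\notin B_t(y)$. On entering $B_t(y)$
the chain is at a distance at least $t/2$ from $y$. By optional stopping,
the probability $p$ in question satisfies
$(2\rho)^{-n_0}\le(3\rho)^{-n_0}+p(t/2)^{-n_0}$. This proves the lemma.

The next lemma says that the chain detects any failure of $\zeta\cdot\phi$
to be affine.

\begin{lemma}\label{see}
Let $\eta$ be the sum of $\zeta\cdot\phi$ and an affine function. Let
$s\le\rho$ and $B_{5\rho}(x)\subset B_{1/4}$, and let $\sigma$ be the exit
time from $B_{5\rho}(x)$. Then
$$
\sup_{B_\rho(x)}|\eta|\le NE_x|\eta(X_\sigma)|
+N\frac s\rho\sup_{B_{2\rho}(x)}|\eta| .
$$
\end{lemma}

Proof. We may assume that the left-hand side is positive. Let $y$ maximize
$(2\rho-|y-x|)^{n_0}|\eta(y)|$ over $\bar B_{2\rho}(x)$, and put
$t_0=2\rho-|y-x|>0$. Then
\begin{equation}\label{pick}
\sup_{B_\rho(x)}|\eta|\le(t_0/\rho)^{n_0}|\eta(y)|,\qquad
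\sup_{B_{t_0/2}(y)}|\eta|\le2^{n_0}|\eta(y)| .
\end{equation}
By the second inequality and \eqref{ks}, there is a constant $N_1\ge2$ such
that $|\eta|\ge|\eta(y)|/2$ in $B_t(y)$, where $t=t_0/N_1$.

If $t<Ls$, then $(t_0/\rho)^{n_0}\le Ns/\rho$, and the first inequality in
\eqref{pick} gives the assertion. If $t\ge Ls$, we use Lemma
\ref{basic}~(ii), the inclusion $B_{3\rho}(y)\subset B_{5\rho}(x)$, and the
fact that $|\eta(X_n)|$ is a bounded submartingale. They yield
$E_x|\eta(X_\sigma)|\ge N^{-1}(t_0/\rho)^{n_0}|\eta(y)|$, and \eqref{pick}
again finishes the proof.

Let $Q_0$ be a half-open cube of diameter $1/4$ centered at the origin. By
a {\em cube\/} we mean $Q_0$ or one of its dyadic subcubes. A cube $Q$ has
center $x_Q$ and diameter $\rho_Q$, and $\cD_j(Q)$ is its partition into
cubes of diameter $2^{-j}\rho_Q$. Note that
$B_{\rho_Q}(x_Q)\subset B_{1/4}$.

\begin{lemma}\label{count}
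Let $Q$ be a cube, $\rho=\rho_Q\ge8\sqrt d\,Ls$, $U\subset Q$,
$s\le R\le\rho/2$, and $b>0$. Let $\Theta$ be a bounded function on
$B_{2\rho}(x_Q)$ such that $\int\Theta\,d\pi_x\ge\Theta(x)$ for
$x\in B_\rho(x_Q)$. Suppose that
$$
E_x\Theta(X_\sigma)\ge\Theta(x)+bR^2\qquad\text{for }x\in U,
$$
where $\sigma$ is the exit time from $B_R(x)$. Then
$$
m(U)\le Nb^{-1}\rho^{-2}m(Q)\sup|\Theta| .
$$
\end{lemma}

Proof. Let $\tau$ be the exit time from $B_\rho(x_Q)$, and for $x\in Q$ put
$m_x(U)=s^2E_x\sum_{n<\tau}1_U(X_n)$. Wait until the chain is at a point
$y\in U$, follow it until it leaves $B_R(y)\subset B_\rho(x_Q)$, and repeat
this up to time $\tau$. These excursions contain all visits to $U$ before
$\tau$. Since $\Theta(X_{n\wedge\tau})$ is a submartingale, their expected
number is at most $2b^{-1}R^{-2}\sup|\Theta|$. By Lemma \ref{basic}~(i),
$$
m_x(U)\le Nb^{-1}\sup|\Theta| .
$$

Next let $t=\rho/(8\sqrt d)$, so that $B_{2t}(x_Q)\subset Q$. By Lemma
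\ref{basic}~(ii) with $\rho/4$ in place of $\rho$, the chain visits
$B_t(x_Q)$ before $\tau$ with probability at least $1/N$. Lemma
\ref{basic}~(i), applied to $B_{2t}(x_Q)$, then gives
$m_x(Q)\ge\rho^2/N$.

Thus the asserted inequality holds for each $m_x$, $x\in Q$, in place of
$m$. Finally, split the path started at $0$ into successive excursions
which begin in $Q$ and end on leaving $B_\rho(x_Q)$. By the strong Markov
property, the restriction of $m$ to $Q$ is a combination of the
restrictions of $m_x$, $x\in Q$, with nonnegative coefficients. This proves
the lemma.

\section{The main estimate}\label{estimate}

We keep the notation of Section \ref{chains} and set
$$
\omega(x,\rho)=\inf_{P\in\cP}\sup_{B_\rho(x)}|\phi-DP| .
$$

\begin{theorem}\label{main}
For any $\gamma\in(0,1/3)$ there is an $N=N(d,\nu,\gamma)$ such that, for
any admissible field with $|\phi|\le1$ and any $s$-chain for it,
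\begin{equation}\label{mainest}
\int_{Q_0}\omega(x,s)\,m(dx)\le Ns^{1+\gamma}.
\end{equation}
\end{theorem}

In other words, on average along the chain the potential of $\phi$ behaves
like a function of class $C^{2,\gamma}$.

We need to measure each direction separately. For a cube $Q$ put
$\hat Q=B_{3\rho_Q}(x_Q)$ and
$$
A(Q;\zeta)=\rho_Q^{-1}\inf_{l\ \mathrm{affine}}\sup_{\hat Q}
|\zeta\cdot\phi-l| .
$$
This is a seminorm in $\zeta$. For $k=1,\dots,d+1$ let
$$
A_k(Q)=\min_{\dim V=d-k+1}\ \max_{\zeta\in V,\,|\zeta|\le1}A(Q;\zeta),
\qquad A(Q)=A_1(Q),
$$
where $V$ runs over linear subspaces. In particular, $A_{d+1}=0$. If
$Q'\in\cD_j(Q)$, then $\hat Q'\subset\hat Q$, and so
\begin{equation}\label{trivial}
A(Q';\zeta)\le2^jA(Q;\zeta).
\end{equation}
Also
\begin{equation}\label{omega}
\omega(x_Q,3\rho_Q)\le N(d)\rho_QA(Q).
\end{equation}
Indeed, in $\hat Q$ the field $\phi$ is within $\sqrt d\rho_QA(Q)$ of an
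affine map. The antisymmetric part of the matrix of this map is at most
$NA(Q)$, because $\phi$ has zero circulation around circles.

The following lemma treats the cubes on which $\phi$ is far from affine in
$k$ directions, inside a cube on which it is almost affine in $d-k$
directions. It is essential that $N_0$ does not depend on $j$.

\begin{lemma}\label{key}
For $\theta\in(0,1)$ there is an $N_0=N_0(d,\nu,\theta)$, and for each
integer $j\ge0$ there is a $\theta'=\theta'(d,\nu,\theta,j)>0$, such that
the following holds. If $1\le k\le d$,
$$
A_{k+1}(Q)\le\theta'A(Q),\qquad s\le\theta'\rho_Q,
$$
then
\begin{equation}\label{keyest}
\sum_{\substack{Q'\in\cD_j(Q)\\ A_k(Q')>\theta A(Q')}}m(Q')A(Q')
\le N_02^{-j/3}m(Q)A(Q).
\end{equation}
\end{lemma}

Proof. Put $r=2^{-j}$. If $r>1/40$ or $A(Q)=0$, then \eqref{trivial}
suffices. Otherwise we translate and dilate the variables, subtract from
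$\phi$ the gradient of an element of $\cP$, and multiply $\phi$ by a
constant. The lemmas of Section \ref{chains} are insensitive to these
changes. By \eqref{omega} we may thus assume that
$$
x_Q=0,\qquad\rho_Q=1,\qquad A(Q)=1,\qquad|\phi|\le N\text{ in }B_3,
\qquad s\le\theta' .
$$
In this proof $N$ depends only on $d,\nu,\theta$, and $\theta'$ is taken
small depending also on $r$.

By \eqref{trivial} we have $A(Q')\le1/r$ for $Q'\in\cD_j(Q)$. For
$a\in[r^{1/3},1/r]$ let $U_a$ be the union of the cubes $Q'\in\cD_j(Q)$
such that
$$
a\le A(Q')\le2a,\qquad A_k(Q')>\theta A(Q').
$$
We claim that
\begin{equation}\label{weak}
m(U_a)\le N\min\big(a^{-2},(r/a)^{1/2}\big)m(Q).
\end{equation}
This implies \eqref{keyest}. Indeed, the cubes with $A(Q')<r^{1/3}$
contribute at most $r^{1/3}m(Q)$, and the sum of $\min(a^{-1},(ra)^{1/2})$
over $a=2^ir^{1/3}$, $i\ge0$, is at most $Nr^{1/3}$.

{\em Step 1. Reduction to $k$ variables}. Take a subspace $V$ of dimension
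$d-k$ on which $A(Q;\zeta)\le\theta'|\zeta|$. Let $W=V^\perp$, and write
$y=y'+y''$ with $y'\in W$, $y''\in V$.

Let $\bar\phi$ be the standard mollification of $\phi$ at the scale
$\sqrt{\theta'}$. By \eqref{ks} we have
$|\bar\phi-\phi|\le N(\theta')^{\alpha_0/2}$ in $B_2$. The matrix
$D\bar\phi$ is symmetric. Hence, for a unit $\zeta\in V$, the vector
$(D\bar\phi)\zeta=D(\zeta\cdot\bar\phi)$ has oscillation at most
$N\sqrt{\theta'}$ in $B_2$. Define a $W$-valued function by
$$
\chi(y)=\big(\phi(y)-D\bar\phi(0)y''\big)' .
$$
Integrating $D\bar\phi$ along the segment from $y'$ to $y$, we find for
small $\theta'$ that
\begin{equation}\label{flat}
|\chi(y)-\chi(y')|\le r^2\le ar,\qquad|\chi(y)|\le N,\qquad y\in B_2 .
\end{equation}
For $\zeta\in W$ the function $\zeta\cdot(\chi-\phi)$ is linear. Put
$Z(y)=(y',\chi(y))\in W\times W$. Then $Z(X_n)$ is a martingale.

{\em Step 2. Nondegeneracy of $Z(X_n)$}. Let $Q'$ be one of the cubes
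forming $U_a$, let $x\in Q'$, and let $\sigma$ be the exit time from
$B_{20r}(x)$. Note that $B_{2r}(x)\subset\hat Q'\subset B_{4r}(x)$.

For a unit $\zeta\in W$ the space $V+\bR\zeta$ has dimension $d-k+1$. The
definition of $A_k$ and \eqref{trivial} give
$\theta a\le A(Q';\zeta)+\theta'/r$. Thus, for small $\theta'$,
\begin{equation}\label{rough}
A(Q';\zeta)\ge\theta a|\zeta|/2,\qquad\zeta\in W .
\end{equation}
On the other hand $A(Q')\le2a$, so there is a linear map $M:W\to W$ with
\begin{equation}\label{tangent}
|\chi(x+y)-\chi(x)-My|\le Nar,\qquad y\in W,\quad|y|\le r .
\end{equation}
Since $ar\le1$, \eqref{flat} shows that $r|M|\le N$. For $\xi,\zeta\in W$
consider
$$
\eta(y)=\xi\cdot(y'-x')+\zeta\cdot\big[\chi(y)-\chi(x)-M(y'-x')\big].
$$
The supremum of $|\eta|$ over $\hat Q'$ is at least $\theta ar|\zeta|/2$ by
\eqref{rough}. It is also at least $r|\xi|-Nar|\zeta|$, by \eqref{tangent}
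with $y=r\xi/|\xi|$. Therefore
$$
r(|\xi|+a|\zeta|)\le N\sup_{B_{4r}(x)}|\eta| .
$$
In addition,
$$
\sup_{B_{8r}(x)}|\eta|\le N(|\xi|+|\zeta|)\le Nr^{-1/3}(|\xi|+a|\zeta|).
$$
We apply Lemma \ref{see} with $\rho=4r$. Its last term can be absorbed if
$s$ is a small multiple of $r^{7/3}$. We obtain a
$\delta=\delta(d,\nu,\theta)\in(0,1]$ such that
\begin{equation}\label{spread}
E_x|\eta(X_\sigma)|\ge2\delta r(|\xi|+a|\zeta|),\qquad\xi,\zeta\in W .
\end{equation}

{\em Step 3. The first bound in \eqref{weak}}. Take a unit $\zeta\in W$ and
$\xi=M^*\zeta$, so that $\eta=\zeta\cdot(\chi-\chi(x))$. By \eqref{spread},
$$
E_x|\chi(X_\sigma)|^2-|\chi(x)|^2=E_x|\chi(X_\sigma)-\chi(x)|^2
\ge4\delta^2r^2a^2 .
$$
Lemma \ref{count} with $\Theta=|\chi|^2$ and $R=20r$ gives
$m(U_a)\le Na^{-2}m(Q)$.

{\em Step 4. The second bound in \eqref{weak}}. Define a linear map of the
$2k$-dimensional space $W\times W$ by
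$$
\Lambda(y_1,y_2)=\delta r(y_1,My_1+ay_2),\qquad
\det\Lambda=(\delta^2r^2a)^k .
$$
By \eqref{flat} and \eqref{tangent}, there is an $N_1=N_1(d,\nu,\theta)$
such that, for $|y|\le1$, the point $Z(x)+\Lambda y$ belongs to
$$
T=\{(z,p)\in W\times W:\ |z|<1,\ |p-\chi(z)|<N_1ar\}.
$$
This set does not depend on $x$ or $Q'$, and its volume is at most
$N(ar)^k$.

Take an open ball of radius $N$ in $W\times W$ containing $T$ and $Z(B_2)$.
There is a convex function $\Gamma$, continuous in the closure of this ball
and vanishing on its boundary, whose Monge--Amp\`ere measure has density
$1_T$. By Aleksandrov's maximum principle,
\begin{equation}\label{abp}
|\Gamma|\le N|T|^{1/(2k)}\le N(ar)^{1/2}.
\end{equation}
For both facts see Theorems 1.6.2 and 1.4.2 of \cite{Gu}. Put
$\Theta=\Gamma\circ Z$. By Jensen's inequality,
$\int\Theta\,d\pi_z\ge\Theta(z)$ for $z\in B_1$.

Let $\Gamma_1(y)$ be $\Gamma(Z(x)+\Lambda y)$ minus a supporting affine
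function at $y=0$, so that $\Gamma_1\ge0=\Gamma_1(0)$. Let
$Y=\Lambda^{-1}(Z(X_\sigma)-Z(x))$. Then $E_xY=0$ and
$$
E_x\Theta(X_\sigma)-\Theta(x)=E_x\Gamma_1(Y).
$$
For $e=(e_1,e_2)$ we have $e\cdot Y=\eta(X_\sigma)$ with
$\xi=e_1/(\delta r)$ and $\zeta=e_2/(\delta ra)$. Hence \eqref{spread}
gives
$$
E_x(e\cdot Y)_+=\tfrac12E_x|e\cdot Y|\ge|e| .
$$

Now let $e$ be a subgradient of $\Gamma_1$ at a point $y$ with $|y|\le1/2$,
and put $t=e\cdot y-\Gamma_1(y)$. Then $0\le t\le|e|/2$ and
$\Gamma_1(Y)\ge(e\cdot Y)_+-t$, so that $E_x\Gamma_1(Y)\ge|e|/2$. Thus all
such $e$ lie in the ball of radius $2E_x\Gamma_1(Y)$. But the volume of the
set of such $e$ is $(\det\Lambda)^2$ times the volume of the ball of radius
$1/2$. Consequently,
$$
E_x\Theta(X_\sigma)-\Theta(x)\ge\tfrac14(\det\Lambda)^{1/k}
=\tfrac14\delta^2r^2a .
$$
Lemma \ref{count} and \eqref{abp} yield
$m(U_a)\le Na^{-1}(ar)^{1/2}m(Q)$. This proves \eqref{weak} and the lemma.

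{\bf Proof of Theorem \ref{main}}. Put
$$
S_j(Q)=\sum_{Q'\in\cD_j(Q)}m(Q')A(Q').
$$
We prove the following statement by induction on $k=0,\dots,d$.

$(\mathrm C_k)$ {\em For each $\gamma\in(0,1/3)$ there are
$\theta\in(0,1)$ and an integer $j\ge1$, depending only on $d,\nu,\gamma$,
such that $S_j(Q)\le2^{-\gamma j}S_0(Q)$ whenever
$A_{k+1}(Q)\le\theta A(Q)$ and $s\le\theta\rho_Q$}.

For $k=0$ the hypothesis forces $A(Q)=0$, and \eqref{trivial} applies.
Suppose that $(\mathrm C_{k-1})$ holds. Given $\gamma$, fix
$\gamma_1\in(\gamma,1/3)$ and take $\theta$ and $j$ corresponding to
$\gamma_1$ in $(\mathrm C_{k-1})$. For an integer $n\ge1$ let $\theta_n$ be
the least of $2^{-nj}\theta$ and the numbers $\theta'(d,\nu,\theta,ij)$,
$0\le i\le n$. Assume that $A_{k+1}(Q)\le\theta_nA(Q)$ and
$s\le\theta_n\rho_Q$.

Let $i<n$ and $Q'\in\cD_{ij}(Q)$. If $A_k(Q')\le\theta A(Q')$, then
$S_j(Q')\le2^{-\gamma_1j}S_0(Q')$ by $(\mathrm C_{k-1})$. For the remaining
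cubes we use $S_j(Q')\le2^jS_0(Q')$ and Lemma \ref{key}. Summing over $Q'$,
we get
$$
S_{(i+1)j}(Q)\le2^{-\gamma_1j}S_{ij}(Q)+2^jN_02^{-ij/3}S_0(Q).
$$
Since $\gamma_1<1/3$, it follows that
$S_{nj}(Q)\le N2^{-\gamma_1nj}S_0(Q)$ with $N$ independent of $n$. Choose
$n$ so that $N2^{-\gamma_1nj}\le2^{-\gamma nj}$. Then $(\mathrm C_k)$ holds
with $\theta_n$ and $nj$, and the induction is complete.

Take $\theta$ and $j$ from $(\mathrm C_d)$, whose first hypothesis is
always satisfied. Note that $m(Q_0)\le N$ by Lemma \ref{basic}~(i), and
that $\omega\le1$ and $A(Q_0)\le4$. In particular, \eqref{mainest} is
trivial for $s>\theta/4$. Otherwise let $n$ be the largest integer with
$s\le2^{-nj}\theta/4$. Applying $(\mathrm C_d)$ $n$ times, we obtain
$$
S_{nj}(Q_0)\le2^{-\gamma nj}S_0(Q_0)\le Ns^\gamma .
$$
For $x\in Q\in\cD_{nj}(Q_0)$ we have $s\le\rho_Q\le Ns$ and
$B_s(x)\subset\hat Q$. Hence $\omega(x,s)\le NsA(Q)$ by \eqref{omega}, and
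\eqref{mainest} follows. This proves the theorem.

\section{Choosing a translation}\label{choice}

Here we pass to a statement dual to Theorem \ref{main}. The function $\psi$
below will be a normalized difference between an approximate solution and
the true one, and $\zeta\cdot\phi$ will be the effect of a small
translation of the latter. Note that $\psi$ need not satisfy any equation.
Put $\nu_0=\nu/(4d)$, so that $\cM(2\nu_0I)=1/2$.

\begin{lemma}\label{select}
For $\gamma\in(0,1/3)$ there is an $r=r(d,\nu,\gamma)\in(0,1/12]$, with
$2r^\gamma\le1$, having the following property. Let $\phi$ be an admissible
field with $|\phi|\le1$, and put
$$
a(x)=r^{1/3}+r^{-1}\omega(x,3r).
$$
Let $\psi$ be upper semicontinuous in $B_1$, with $\psi(0)=0$ and
$\psi(x)\le-\nu_0|x|^2$. Then there exist $x\in B_{1/8}$, $\zeta\in\bR^d$,
and $q\in\cP$ such that
\begin{gather}
\cM(D^2q)\le-r^{-\gamma}a(x),\label{neg}\\
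(\psi-\zeta\cdot\phi-q)(x)>\max_{r\le|y-x|\le3r}(\psi-\zeta\cdot\phi-q)(y).
\label{bump}
\end{gather}
\end{lemma}

Proof. Suppose that the conclusion fails for some $r\le1/12$, $\phi$, and
$\psi$. Put
$$
s=3r,\qquad t_0=\nu_0/(64d),\qquad O=\{\psi>-t_0\},\qquad
\bar\psi=\max(\psi,-t_0).
$$
Then $0\in O\subset Q_0\cap B_{1/8}$.

Fix $x\in O$. The pairs $(\zeta,q)$ satisfying \eqref{neg} form a convex
set. Inequality \eqref{bump} fails for each of them, also with $\bar\psi$
in place of $\psi$. For probability measures $\pi$ on the annulus
$\{r\le|y-x|\le3r\}$ consider
$$
\int(\bar\psi-\zeta\cdot\phi-q)\,d\pi-(\bar\psi-\zeta\cdot\phi-q)(x).
$$
This expression is affine in $(\zeta,q)$, and it is affine and upper
semicontinuous in $\pi$, which ranges over a weakly compact convex set. Its
maximum over $\pi$ is nonnegative. By the minimax theorem \cite{Si} there
is one $\pi_x$ for which it is nonnegative for all $(\zeta,q)$ satisfying
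\eqref{neg}. Only the integrals of finitely many bounded functions are
involved, and the mean of a bounded random vector lies in the convex hull
of its values. Hence we may take $\pi_x$ with finite support.

Since $\zeta$ and the linear part of $q$ are arbitrary, the first two
relations in \eqref{kernel} hold. With $C$ denoting the covariance matrix
of $\pi_x$, it follows that
$$
\int\bar\psi\,d\pi_x-\bar\psi(x)\ge\tfrac12\tr(CD^2q)
$$
for all $q$ satisfying \eqref{neg}. For unit vectors $e,\bar e$ and $t\ge0$
we may take
$$
D^2q=-\frac{r^{-\gamma}a(x)}{\nu d}\,I+t(\nu^2ee^*-\bar e\bar e^*).
$$
Letting $t\to\infty$ we get $\bar e^*C\bar e\ge\nu^2e^*Ce$. Since
$\tr C\ge s^2/9$, the last relation in \eqref{kernel} holds as well. The
choice $t=0$ gives
\begin{equation}\label{drift}
\int\bar\psi\,d\pi_x-\bar\psi(x)\ge-\nu^{-1}s^2r^{-\gamma}a(x),
\qquad x\in O .
\end{equation}

For $x\in B_{1/4}\setminus O$ we repeat this construction with $0$ in place
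of $\bar\psi$. This is possible because $\zeta\cdot\phi\in\cS$, so that
$-\zeta\cdot\phi-q$ has no local maximum when $\cM(D^2q)<0$.

We have obtained an $s$-chain for $\phi$. Start it at $0$ and stop it on
leaving $O$, where $\bar\psi=-t_0$. Using \eqref{drift} and Theorem
\ref{main} with a fixed $\gamma_1\in(\gamma,1/3)$, we find that
$$
t_0\le\nu^{-1}r^{-\gamma}\int_{Q_0}a\,dm\le N(d,\nu,\gamma)\,
r^{\gamma_1-\gamma}.
$$
This is impossible for small $r$, which proves the lemma.

\section{A local error estimate}\label{local}

Fix $\gamma\in(0,1/3)$ and $r$ from Lemma \ref{select}. In this section the
constants depend only on $d,\nu,\gamma$, unless stated otherwise. For
$\varepsilon\in(0,1]$ let $\cH(\varepsilon)$ be the set of functions
$H(J,x)$, $x\in B_1$, such that
\begin{gather}
H(J,x)-H(J',x)\le\cM(M-M')+\varepsilon^2(|p-p'|+|t-t'|),\label{h1}\\
|H(J,x)-H(J,y)|\le|x-y|(\varepsilon+\varepsilon^2|J|).\label{h2}
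\end{gather}

We use two known facts.

(a) Let $H\in\cH(1)$, and let $H[u]=0$ and $|u|\le1$ in $B_1$. Touching $u$
with paraboloids shows that $|H(0,0)|\le N$. Furthermore, for each $t<1$
the gradient of $u$ exists and is bounded and H\"older continuous in $B_t$,
with constants depending only on $d,\nu,t$ (see \cite{Tr}, \cite{Sw}, and
Chapter 8 of \cite{CC}).

(b) If $F(M)-F(M')\le\cM(M-M')$ and $F(D^2u)=0$ in $B_1$, then $Du$ is an
admissible field. This follows from the comparison of $u$ with its
translates (see Chapter 5 of \cite{CC} and Theorem 3.2 of \cite{CIL}).

Call $(H,u,w)$ an {\em $\varepsilon$-triple\/} if $H\in\cH(\varepsilon)$,
$w$ is upper semicontinuous in $B_1$, $w(0)=u(0)$, and in $B_1$
$$
H[u]=0,\qquad|u|\le1,\qquad|Du|\le1,\qquad w\le u .
$$
Suppose that $(H_i,u_i,w_i)$ are $\varepsilon_i$-triples and
$\varepsilon_i\to0$. By (a), (b), and the stability of viscosity solutions,
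along a subsequence
\begin{equation}\label{compact}
H_i(M,p,t,x)\to F(M),\qquad u_i\to u,\qquad Du_i\to\phi=Du
\end{equation}
locally uniformly, where $F(D^2u)=0$ and $\phi$ is an admissible field with
$|\phi|\le1$. The {\em upper limit\/} of functions $\psi_i$ is the upper
semicontinuous function whose value at $x$ is the largest of
$\limsup\psi_i(x_i)$ over all sequences $x_i\to x$.

\begin{lemma}\label{step}
There are $\kappa_0\in(0,1]$ and $N_1\ge1$ such that, for any
$\kappa_0$-triple $(H,u,w)$ and any $\kappa\in(0,\kappa_0]$, one can find
$x_1\in B_{1/2}$, $z\in B_{1/4}$, $a\ge r^{1/3}$, and $q,P_0\in\cP$ with the
following properties:

(i) $|z|\le N_1\kappa$, and $|Jq|\le N_1\kappa$, $|JP_0|\le N_1$ in $B_1$;

(ii) $\cM(D^2q)\le\kappa/2-\kappa r^{-\gamma}a$;

(iii) $w(\cdot-z)-q\le u$ in $B_r(x_1)$, with equality at $x_1$;

(iv) $|u-P_0|\le ar^2$ and $|Du-DP_0|\le ar$ in $B_r(x_1)$.
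\end{lemma}

Proof. Otherwise, for each $i$ there are a $(1/i)$-triple $(H_i,u_i,w_i)$
and a $\kappa_i\in(0,1/i]$ for which the assertion with $N_1=i$ is false.
We may assume \eqref{compact}. Let $\psi$ be the upper limit of
$$
\psi_i(x)=\kappa_i^{-1}(w_i-u_i)(x)-\nu_0|x|^2 .
$$
Lemma \ref{select} applies to $\phi$ and $\psi$. Denote the objects it
provides by $x_*,\zeta,q_*$, and put $a=a(x_*)$, $z_i=\kappa_i\zeta$, and
$$
\Psi_i(x)=\kappa_i^{-1}\big[w_i(x)-u_i(x+z_i)\big]-\nu_0|x|^2-q_*(x).
$$
By \eqref{compact} we have $\Psi_i=\psi_i-\zeta\cdot\phi-q_*+o(1)$
uniformly in $B_{1/2}$. In view of \eqref{bump}, along a subsequence the
maxima $t_i$ of $\Psi_i$ over $\bar B_{3r}(x_*)$ are bounded and are
attained at points $y_i\in B_r(x_*)$. Set
$$
z=z_i,\qquad x_1=y_i+z_i,\qquad
q(x)=\kappa_i\big[\nu_0|x-z_i|^2+q_*(x-z_i)+t_i\big].
$$
Then (ii) and (iii) hold, and $B_r(x_1)\subset B_{3r}(x_*)$ for large $i$.

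Since $ar>\omega(x_*,3r)$, there is a $P_*\in\cP$ such that
$|Du_i-DP_*|\le ar$ in $B_{3r}(x_*)$ for all large $i$. Hence (iv) holds
with $P_0=P_*+(u_i-P_*)(x_1)$. Finally, (i) holds with a constant
independent of $i$. This contradiction proves the lemma.

We say that an $\varepsilon$-triple has {\em margin $\kappa>0$ at the scale
$h$\/} if
\begin{equation}\label{margin}
H[P](x)\ge\kappa\big(1-\varepsilon|JP(x)|\big)
\end{equation}
whenever $B_h(x)\subset B_1$ and $P$ $h$-touches $w$ at $x$.

\begin{theorem}\label{loc}
There are $\varepsilon,h_1\in(0,1)$ and $N$ such that, if an
$\varepsilon$-triple has margin $\kappa$ at a scale $h\le h_1$, then
$\kappa\le Nh^\gamma$.
\end{theorem}

Proof. {\em Step 1}. We show that $\kappa\le\kappa_0$ if $\varepsilon$ and
$h_1$ are small enough. Otherwise there are $\varepsilon_i$-triples with
margins $\kappa_i>\kappa_0$ at scales tending to zero, where
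$\varepsilon_i\to0$. Assume \eqref{compact}, and let $w$ be the upper limit
of $w_i$. Then $w\le u$ and $w(0)=u(0)$.

Let $w-P$, with $P\in\cP$, have a finite strict local maximum at $x$. Along
a subsequence, the maxima of $w_i-P$ over a fixed small closed ball around
$x$ are bounded and are attained at points tending to $x$. Applying
\eqref{margin} there, we get $F(D^2P)\ge\kappa_0$. Thus
$F(D^2w)\ge\kappa_0$ in the viscosity sense. Replacing $w$ by its maximum
with a sufficiently convex paraboloid lying below $u$, we may assume that
$w$ is finite. The function $\bar u=u+\nu_0\kappa_0|x|^2$ satisfies
$F(D^2\bar u)\le\kappa_0/2$, and $w-\bar u$ has a strict maximum at $0$.
This contradicts the comparison principle (see \cite{CIL}).

We fix such $\varepsilon$ and $h_1$, requiring also that
$\varepsilon\le\kappa_0$ and $10N_1\varepsilon\le1$.

{\em Step 2}. Let an $\varepsilon$-triple $(H,u,w)$ have margin
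$\kappa\le\kappa_0$ at a scale $h$. We construct an $\varepsilon$-triple
with margin $r^{-\gamma}\kappa$ at the scale $h/r$. Take the objects from
Lemma \ref{step}, write $x=x_1+ry$ for $y\in B_1$, and define
\begin{gather*}
\tilde u(y)=\frac{u(x)-P_0(x)}{ar^2},\qquad
\tilde w(y)=\frac{w(x-z)-q(x)-P_0(x)}{ar^2},\\
\tilde H(M,p,t,y)=a^{-1}H\big(JP_0(x)+a(M,rp,r^2t),x\big).
\end{gather*}
The function $\tilde H$ clearly satisfies \eqref{h1}. Since $a\ge r^{1/3}$,
its Lipschitz constant in $y$ is at most
$$
\frac ra\big[\varepsilon^2N_1+\varepsilon+\varepsilon^2(N_1+a|J|)\big]
\le2r^{2/3}\varepsilon+\varepsilon^2|J|\le\varepsilon+\varepsilon^2|J| .
$$
Together with (iii) and (iv), this shows that
$(\tilde H,\tilde u,\tilde w)$ is an $\varepsilon$-triple.

Let $B_{h/r}(y)\subset B_1$, and let $\tilde P$ $(h/r)$-touch $\tilde w$ at
$y$. Put $P=P_0+ar^2\tilde P((\cdot-x_1)/r)$. Then $(P+q)(\cdot+z)$
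$h$-touches $w$ at $x-z$, and $B_h(x-z)\subset B_1$. We evaluate $JP$ and
$Jq$ at $x$. By \eqref{margin} and (i),
$$
H(JP+Jq,x-z)\ge\kappa(1-\varepsilon N_1-\varepsilon|JP|).
$$
By \eqref{h1}, \eqref{h2}, (i), and (ii), the left-hand side is at most
$$
H(JP,x)+\kappa/2-\kappa r^{-\gamma}a+\varepsilon^2N_1\kappa
+N_1\kappa(\varepsilon+\varepsilon^2|JP|).
$$
Also $|JP|\le N_1+a|J\tilde P(y)|$. Therefore
\begin{align*}
a\tilde H[\tilde P](y)=H(JP,x)
&\ge\kappa\big(r^{-\gamma}a+\tfrac12-3N_1\varepsilon-2\varepsilon|JP|\big)\\
&\ge\kappa a\big(r^{-\gamma}-2\varepsilon|J\tilde P(y)|\big).
\end{align*}
As $2r^\gamma\le1$, the new triple has the required margin.

{\em Step 3}. Let $h\le h_1$, and let $n$ be the largest integer with
$hr^{-n}\le h_1$. By Step 1 we can apply Step 2 $n$ times, and the last
margin is still at most $\kappa_0$. Hence
$$
\kappa\le\kappa_0r^{\gamma n}\le\kappa_0\big(h/(rh_1)\big)^\gamma,
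$$
and the theorem is proved.

\begin{corollary}\label{scaled}
Under Assumption \ref{as2} there are $\rho_0\in(0,1/2]$ and $N$, depending
only on $d,\nu,K,\gamma$, with the following property. Let $\rho\le\rho_0$,
$h\le\rho_0\rho$, $\kappa>0$, $\mu\ge0$, and let $v$ be a bounded solution
of $H[v]=0$ in $B_{2\rho}(x_0)$. Let $w\le v$ be upper semicontinuous in
$B_\rho(x_0)$, with $w(x_0)=v(x_0)$. Suppose that
\begin{equation}\label{strict}
H[P](x)\ge\kappa-\mu\big(1+|JP(x)|\big)
\end{equation}
whenever $B_h(x)\subset B_\rho(x_0)$ and $P$ $h$-touches $w$ at $x$. Then
$$
\kappa\le NA\big[(h/\rho)^\gamma+\mu\big],\qquad
A:=1+|v(x_0)|+\rho^{-2}\osc_{B_{2\rho}(x_0)}v .
$$
\end{corollary}

Proof. Take $\rho_0=\min(h_1,\varepsilon^2/(2K))$. For $\bar A\ge A$ and
$\bar\rho\le2\rho$ the function
$$
\tilde H(M,p,t,y)=\bar A^{-1}H\big(\bar AM,\bar A\bar\rho p,
v(x_0)+\bar A\bar\rho^2t,x_0+\bar\rho y\big)
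$$
belongs to $\cH(\varepsilon)$, and
$u(y)=[v(x_0+\bar\rho y)-v(x_0)]/(\bar A\bar\rho^2)$ solves $\tilde H[u]=0$
in $B_1$. Fact (a), used with $\bar A=A$ and $\bar\rho=2\rho$, gives
$|Dv|\le N_2A\rho$ in $B_\rho(x_0)$ with some $N_2\ge1$.

Now take $\bar A=N_2A$ and $\bar\rho=\rho$, and rescale $w$ in the same way
as $v$. We get an $\varepsilon$-triple, and \eqref{strict} implies
$\tilde H[P]\ge\kappa/\bar A-\mu(1+|JP|)$ for the polynomials that
$(h/\rho)$-touch the rescaled $w$. If $\mu>\varepsilon\kappa/(2\bar A)$,
there is nothing to prove. Otherwise the triple has margin
$\kappa/(2\bar A)$ at the scale $h/\rho$, and Theorem \ref{loc} gives the
result.

\section{Proof of Theorems \ref{thm1}, \ref{thm2}, and \ref{thm3}}
\label{proofs}

{\bf Proof of Theorem \ref{thm2}}. By the maximum principle
$|v|\le K/\lambda$. We may assume that $\delta:=\sup(w-v)>0$. For
$n\ge1$ let the maximum $t_n$ of $w-v-|x|^2/n$ be attained at $x_n$, and
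put $q(x)=|x|^2/n+t_n$. As $n\to\infty$, we have $t_n\to\delta$ and
$|x_n|^2/n\le\delta-t_n\to0$. Hence $|D^2q|+|Dq|=o(1)$ uniformly in
$B_1(x_n)$. Also $w-q\le v$, with equality at $x_n$.

If $P$ $h$-touches $w-q$ at $x\in B_1(x_n)$, then $P+q$ $h$-touches $w$
there. Since $q\ge t_n$, for large $n$ we get
$$
H[P](x)\ge H[P+q](x)+\lambda t_n-o(1)\ge\lambda\delta/2
-\mu\big(1+|JP(x)|\big).
$$
Corollary \ref{scaled} with $\rho=\rho_0$ gives
$\delta\le N(h^\gamma+\mu)$. This proves the theorem.

{\bf Proof of Theorem \ref{thm3}}. First we show that, for small $h$ and
$\mu$,
\begin{equation}\label{layer}
|v-g|\le N\varrho,\qquad w\le g+N(\varrho+h)\qquad\text{in }\bar G .
\end{equation}
There is an $R>0$ such that each point of $\partial G$ is touched by an
exterior ball $B_R(z)$. If $n$ is large, then
$\Psi_z(x)=R^{-n}-|x-z|^{-n}$ satisfies
$$
\Psi_z\ge0,\qquad\cM(D^2\Psi_z)+K|D\Psi_z|\le-1/N\qquad\text{in }\bar G .
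$$
Hence there is an $N_1$ such that $H[g+N_1\Psi_z+t]\le-2$ in $G$ for all
constants $t\ge0$.

Suppose that $w-g-N_1\Psi_z$ has a maximum $t>Kh$ at a point $x$. Then
$\varrho(x)\ge h$. For small $h$, the second-order Taylor polynomial of
$g+N_1\Psi_z+t$ at $x$, increased by $\nu_0|\cdot-x|^2$, $h$-touches $w$ at
$x$. Then \eqref{sub} gives $-3/2\ge-N\mu$, which is false for small $\mu$.
Thus $w\le g+N_1\Psi_z+Kh$. In the same way $|v-g|\le N_1\Psi_z$. Choosing
$z$ according to the nearest boundary point, we obtain \eqref{layer}.

Next take $\psi\in C^2(\bar G)$ which is positive in $G$ and equals
$\varrho$ near $\partial G$. We have
$$
D^2\psi^{1/2}=-\tfrac14\psi^{-3/2}D\psi(D\psi)^*
+\tfrac12\psi^{-1/2}D^2\psi .
$$
Fix one $z$. If $N_2$ is large, then a small positive multiple $\Phi$ of
$\psi^{1/2}+N_2\Psi_z$ satisfies
$$
0\le\Phi\le1/2,\qquad\cM(D^2\Phi)+K|D\Phi|\le-\varrho^{-3/2}/N
\qquad\text{in }G .
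$$

For $x_0\in G$ put $\rho=\theta\varrho(x_0)$, where the constant
$\theta\in(0,1/4]$ is so small that $\rho\le\rho_0$. The oscillation of
$D^2\Phi$ in $B_\rho(x_0)$ is $o(1)\varrho(x_0)^{-3/2}$ as $\theta\to0$,
uniformly in $x_0$. Let $q$ be the second-order Taylor polynomial of $\Phi$
at $x_0$ plus a small fixed multiple of $\varrho(x_0)^{-3/2}|x-x_0|^2$. For
a suitable fixed $\theta$ we then have $q(x_0)=\Phi(x_0)$, and in
$B_\rho(x_0)$
\begin{equation}\label{barrier}
\begin{gathered}
q\ge\Phi,\qquad|D^2q|+|Dq|\le N_3\rho^{-3/2},\\
\cM(D^2q)+K|Dq|\le-\rho^{-3/2}/N_3 .
\end{gathered}
\end{equation}

Let $\delta=\max(w-v)$. We may assume that $\delta\ge h^\gamma$. Let the
maximum $t$ of $w-v-\delta\Phi$ over $\bar G$ be attained at $x_0$. Then
$t\ge\delta/2$, and \eqref{layer} shows that $\varrho(x_0)\ge h^\gamma/N$
for small $h$. In particular, $x_0\in G$ and $h\le\rho_0\rho$ for small
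$h$.

The function $w-\delta q-t$ does not exceed $v$ in $B_\rho(x_0)$ and equals
$v$ at $x_0$. Let $P$ $h$-touch it at $x$, where
$B_h(x)\subset B_\rho(x_0)$. Since $\delta q+t\ge0$, Assumption \ref{as2},
\eqref{sub}, and \eqref{barrier} yield
\begin{align*}
H[P](x)&\ge H[P+\delta q+t](x)+\delta\rho^{-3/2}/N_3\\
&\ge(N_3^{-1}-N_3\mu)\delta\rho^{-3/2}-\mu\big(1+|JP(x)|\big).
\end{align*}
By \eqref{layer}, the number $A$ in Corollary \ref{scaled} is at most
$N/\rho$. For small $\mu$ that corollary gives
$$
\delta\le N\rho^{1/2}\big[(h/\rho)^\gamma+\mu\big]\le N(h^\gamma+\mu),
$$
because $\gamma<1/2$. This proves the theorem.

{\bf Proof of Theorem \ref{thm1}}. The function \eqref{isaacs} satisfies
Assumption \ref{as2} with a larger $K$. Let $w$ be $v_h$ extended by
$-\infty$ off the mesh. Suppose that $P$ $(Kh)$-touches $w$ at $x$, where
$\varrho(x)\ge Kh$ in case (ii). Then $x$ is a mesh point. Since the
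weights are nonnegative and second differences are exact on $\cP$,
$$
0=H_h[v_h](x)\le H_h[P](x)\le H[P](x)+Nh|D^2P| .
$$
Thus $w$ is a $(Kh,Nh)$-subsolution, and Theorem \ref{thm2} or Theorem
\ref{thm3} gives $v_h\le v+Nh^\gamma$. The same argument applied to $-v_h$,
$-v$, and $-H(-J,x)$, as in Remark \ref{symm}, gives the opposite bound.
This proves the theorem.

\section{Concluding remarks}

The number $1/3$ comes from \eqref{weak}. The Monge--Amp\`ere estimate by
itself has the exponent $1/2$, as in \cite{Kr05}. The loss occurs on the
set where the second differences of the solution at the scale $r$ are of
order $r^{-1/3}$. We do not know whether $1/3$ is the best exponent valid
for all $d$ and $\nu$, nor whether it is attained.

Uniform ellipticity is used throughout Section \ref{chains} and in the
regularity results quoted in Section \ref{local}. Our constants are not
explicit, since Section \ref{local} relies on compactness. For these
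reasons the method gives nothing for degenerate equations.

Parabolic equations are not covered either. They would require a parabolic
version of \eqref{abp}, in which the dimension no longer cancels exactly,
and a substitute for Lemma \ref{count} that respects the direction of time.

\begin{thebibliography}{99}

\bibitem{ASS} S.N. Armstrong, L. Silvestre, and C.K. Smart, {\em Partial
regularity of solutions of fully nonlinear, uniformly elliptic equations},
Comm. Pure Appl. Math. 65 (2012), 1169--1184.

\bibitem{BJ} G. Barles and E.R. Jakobsen, {\em Error bounds for monotone
approximation schemes for parabolic Hamilton--Jacobi--Bellman equations},
Math. Comp. 76 (2007), 1861--1893.

\bibitem{BS} G. Barles and P.E. Souganidis, {\em Convergence of
approximation schemes for fully nonlinear second order equations},
Asymptotic Anal. 4 (1991), 271--283.

\bibitem{BCJ} I.H. Biswas, I. Chowdhury, and E.R. Jakobsen, {\em On the
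rate of convergence for monotone numerical schemes for nonlocal Isaacs
equations}, SIAM J. Numer. Anal. 57 (2019); arXiv:1709.07743.

\bibitem{CC} L.A. Caffarelli and X. Cabr\'e, {\em Fully nonlinear elliptic
equations}, Amer. Math. Soc., Providence, 1995.

\bibitem{CS} L.A. Caffarelli and P.E. Souganidis, {\em A rate of
convergence for monotone finite difference approximations to fully
nonlinear, uniformly elliptic PDEs}, Comm. Pure Appl. Math. 61 (2008),
1--17.

\bibitem{CIL} M.G. Crandall, H. Ishii, and P.-L. Lions, {\em User's guide
to viscosity solutions of second order partial differential equations},
Bull. Amer. Math. Soc. 27 (1992), 1--67.

\bibitem{CL} M.G. Crandall and P.-L. Lions, {\em Two approximations of
solutions of Hamilton--Jacobi equations}, Math. Comp. 43 (1984), 1--19.

\bibitem{FS} E.B. Fabes and D.W. Stroock, {\em The $L^p$-integrability of
Green's functions and fundamental solutions for elliptic and parabolic
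equations}, Duke Math. J. 51 (1984), 997--1016.

\bibitem{Fe} H. Federer, {\em The singular sets of area minimizing
rectifiable currents with codimension one and of area minimizing flat
chains modulo two with arbitrary codimension}, Bull. Amer. Math. Soc. 76
(1970), 767--771.

\bibitem{Gu} C.E. Guti\'errez, {\em The Monge--Amp\`ere equation},
Birkh\"auser, Boston, 2001.

\bibitem{Ja04} E.R. Jakobsen, {\em On error bounds for approximation
schemes for non-convex degenerate elliptic equations}, BIT 44 (2004),
269--285.

\bibitem{Ja06} E.R. Jakobsen, {\em On error bounds for monotone
approximation schemes for multi-dimensional Isaacs equations}, Asymptotic
Anal. 49 (2006); arXiv:math/0409389.

\bibitem{Kr77} N.V. Krylov, {\em Controlled diffusion processes}, Springer,
New York, 1980.

\bibitem{Kr97} N.V. Krylov, {\em On the rate of convergence of
finite-difference approximations for Bellman's equations}, Algebra i Analiz
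9 (1997), no.~3, 245--256.

\bibitem{Kr00} N.V. Krylov, {\em On the rate of convergence of
finite-difference approximations for Bellman's equations with variable
coefficients}, Probab. Theory Related Fields 117 (2000), 1--16.

\bibitem{Kr05} N.V. Krylov, {\em The rate of convergence of
finite-difference approximations for Bellman equations with Lipschitz
coefficients}, Appl. Math. Optim. 52 (2005), 365--399; arXiv:math/0411248.

\bibitem{Kr14} N.V. Krylov, {\em On the rate of convergence of difference
approximations for uniformly nondegenerate elliptic Bellman's equations},
Appl. Math. Optim. 69 (2014); arXiv:1203.2905.

\bibitem{Kr15} N.V. Krylov, {\em On the rate of convergence of
finite-difference approximations for elliptic Isaacs equations in smooth
domains}, Comm. Partial Differential Equations 40 (2015); arXiv:1402.0252.

\bibitem{KT90} H.-J. Kuo and N.S. Trudinger, {\em Linear elliptic
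difference inequalities with random coefficients}, Math. Comp. 55 (1990),
37--53.

\bibitem{KT92} H.-J. Kuo and N.S. Trudinger, {\em Discrete methods for
fully nonlinear elliptic equations}, SIAM J. Numer. Anal. 29 (1992),
123--135.

\bibitem{Li} F.-H. Lin, {\em Second derivative $L^p$-estimates for elliptic
equations of nondivergent type}, Proc. Amer. Math. Soc. 96 (1986),
447--451.

\bibitem{NV} N. Nadirashvili and S. Vl\u{a}du\c{t}, {\em Singular viscosity
solutions to fully nonlinear elliptic equations}, J. Math. Pures Appl. 89
(2008), 107--113.

\bibitem{NSZ} M. Neilan, A.J. Salgado, and W. Zhang, {\em Numerical
analysis of strongly nonlinear PDEs}, Acta Numer. 26 (2017);
arXiv:1610.07992.

\bibitem{SZ} A.J. Salgado and W. Zhang, {\em Finite element approximation
of the Isaacs equation}, ESAIM Math. Model. Numer. Anal. 53 (2019);
arXiv:1512.09091.

\bibitem{Si} M. Sion, {\em On general minimax theorems}, Pacific J. Math. 8
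(1958), 171--176.

\bibitem{Sw} A. \'Swi\c{e}ch, {\em $W^{1,p}$-interior estimates for
solutions of fully nonlinear, uniformly elliptic equations}, Adv.
Differential Equations 2 (1997), 1005--1027.

\bibitem{Tr} N.S. Trudinger, {\em H\"older gradient estimates for fully
nonlinear elliptic equations}, Proc. Roy. Soc. Edinburgh Sect. A 108
(1988), 57--65.

\bibitem{Tu} O. Turanova, {\em Error estimates for approximations of
nonhomogeneous nonlinear uniformly elliptic equations}, Calc. Var. Partial
Differential Equations 54 (2015); arXiv:1309.4343.

\end{thebibliography}

\end{document}
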